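# Facets for Minimum Linear Arrangement by Completing the Square

Claude

*Autonomous unpublished manuscript*

The cutting-plane bounds of Caprara, Letchford and Salazar-González for Minimum Linear Arrangement rest on a polyhedral theorem. It states that the star, clique, circuit, bipartite and double star inequalities are valid for the dominant of the arrangement polytope, and that they induce facets, except for the bipartite inequalities of $K_{1,2}$ and of $K_{2,q}$ with $q$ odd. We give a short proof from first principles. If positions are measured from the middle of the layout, the cost of a complete bipartite graph is a constant plus a sum of squares. This identity gives the optimal value, all optimal arrangements and the exceptional cases.

Key words: linear arrangement; polyhedral combinatorics; facets; complete bipartite graphs

## 1. Introduction

An *arrangement* of a graph $G=(V,E)$ places its vertices bijectively on $|V|$ points of a line, with consecutive points at unit distance. Its *distance vector* $d\in\mathbb R^E$ lists the resulting edge lengths. The *Minimum Linear Arrangement Problem* (MinLA) asks for an arrangement of least total length. Equivalently, one minimizes $\sum_{e\in E}d_e$ over the full-dimensional polyhedron

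$$D(G):=\operatorname{conv}\{\text{distance vectors of arrangements of }G\}+\mathbb R_+^E .$$

### 1.1 Literature review

Liu and Vannelli (1995) obtained lower bounds for MinLA from inequalities associated with subgraphs. Caprara, Letchford and Salazar-González (2011), henceforth CLS, determined which members of five families of such inequalities induce facets of $D(G)$. They combined these with a projection technique, going back to Even et al. (2000), to compute strong bounds for benchmark instances.

The central case is that of complete bipartite graphs. Here CLS take the optimal value and a family of optimal arrangements from Juvan and Mohar (1992), whose result we know through their account. For cliques, they use the dimension theorem of Amaral and Letchford (2013). For double stars, they leave an integer minimization in two variables to the reader. We know of no other proof of the classification.

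### 1.2 Our contribution

CLS state their theory as a sequence of propositions. We take its main theorem to be the facet classification, their Propositions 6–10, which we collect as follows. We do not address their separation results or their computations.

**Theorem 1** *Let $H$ be a subgraph of $G$, not necessarily induced, with $h$ vertices. The following inequalities are valid for $D(G)$.*

*(a) If $H$ is a clique, with $h\ge2$, the* clique *inequality*
$$\sum_{e\in E(H)}d_e\ge\binom{h+1}{3}.\tag{1}$$

*(b) If $H$ is a circuit, with $h\ge 3$, the* circuit *inequality*
$$\sum_{e\in E(H)}d_e\ge 2h-2.\tag{2}$$

*(c) If $H$ is complete bipartite, with sides $S$ and $T$ of sizes $1\le p\le q$, the* bipartite *inequality (called a* star *inequality when $p=1$)*
$$\sum_{i\in S}\sum_{k\in T}d_{ik}\ge
\begin{cases}p(3q^2+6pq-p^2+1)/12,& p+q\text{ odd},\\ p(3q^2+6pq-p^2+4)/12,& p+q\text{ even}.\end{cases}\tag{3}$$

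*(d) If $H$ is as in (c), with $S=\{i,j\}$ and $q\ge3$ odd, the* double star *inequality*
$$\sum_{k\in T}(2d_{ik}+d_{jk})\ge 3(q^2+4q-1)/4.\tag{4}$$

*Inequalities (1), (2) and (4) induce facets. Inequality (3) fails to induce a facet if and only if $(p,q)=(1,2)$, or $p=2$ and $q$ is odd.*

Our proof starts from the fact that the total distance from one position to all the others is a quadratic function of that position. Completing the square then replaces the theorem of Juvan and Mohar, for both parities at once, and a one-line factorization replaces the double star minimization. We also obtain *all* optimal bipartite arrangements. The negative part of the theorem needs a property of all of them, which CLS state without proof. No outside result on MinLA is used.

Several ingredients are borrowed. The restriction to $H$, the rotations of a circuit, and the vertex exchanges for bipartite graphs and double stars come from CLS, and are proved again here. Fabila-Monroy et al. (2018) use centered positions and subtract within-class distances to treat *squared* edge lengths in complete multipartite graphs. Our expression for the within-class distances is the classical formula for Gini's mean difference. In statistics, Curry et al. (2018) relate sums of rank distances to the quadratic Cramér–von Mises criterion.

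Theorem 1 is proved in Section 2. Section 3 applies the same quadratic formula to projected star inequalities on a tree, and Section 4 concludes.

### 1.3 Notation

We arrange the $h$ vertices of $H$ on the centered positions
$$I:=\Bigl\{-\tfrac{h-1}{2},\,-\tfrac{h-3}{2},\,\dots,\,\tfrac{h-1}{2}\Bigr\},$$
and write $x_v$ for the position of vertex $v$. We put $c:=(h^2-1)/4$. Finally, $\varepsilon:=0$ if $h$ is odd and $\varepsilon:=1/2$ if $h$ is even, so that $I\subseteq\mathbb Z+\varepsilon$.

## 2. A Polyhedral Study

Consider an inequality $a^Td\ge\beta$, where $a\in\mathbb R^{E(H)}$ has positive entries and $\beta>0$ is the minimum of $a^Td$ over the arrangements of $H$. An arrangement of $H$ attaining this minimum is *tight*. A *relation* is a vector $\alpha\in\mathbb R^{E(H)}$ such that $\alpha^Td=0$ for every tight arrangement.

**Lemma 1** *The minimum of $a^Td$ over $D(G)$ is $\beta$. The inequality induces a facet of $D(G)$ if and only if the only relation is zero.*

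**Proof.** In an arrangement of $G$, deleting the vertices outside $H$ and closing the gaps lengthens no edge of $H$. Hence the inequality is valid. Since $a>0$, it also follows that every point of the induced face $\Phi$ restricts on $E(H)$ to a convex combination of tight distance vectors.

Conversely, every tight arrangement extends to a point of $\Phi$ by appending the other vertices, and the coordinates outside $E(H)$ can then be increased freely. The linear span of $\Phi$ is therefore $L\times\mathbb R^{E\setminus E(H)}$, where $L$ is the span of the tight distance vectors. As $\Phi$ lies in a hyperplane that misses the origin, it is a facet exactly when it spans $\mathbb R^E$, that is, when $L=\mathbb R^{E(H)}$. □

Since distances are positive, a relation whose entries are all equal is zero. To establish a facet, it thus suffices to show that every relation is constant.

### 2.1 Star inequalities

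A position $x\in I$ has $u=(h-1)/2+x$ positions on its left and $v=(h-1)/2-x$ on its right. Consequently,
$$\sum_{y\in I}|x-y|=\frac{u(u+1)}2+\frac{v(v+1)}2=x^2+c.\tag{5}$$

**Proposition 1** *For $p=1$, inequality (3) is valid, and it induces a facet if and only if $q\neq2$.*

**Proof.** By (5), the minimum of the left-hand side is $\varepsilon^2+c=\lfloor h^2/4\rfloor$, which is the right-hand side. If $q\ge3$, a tight arrangement has two leaf positions at different distances from the center $i$. Placing any two leaves $k,\ell$ there and exchanging them shows that every relation has $\alpha_{ik}=\alpha_{i\ell}$. If $q=1$, every relation is trivially constant. If $q=2$, the only tight distance vector is $(1,1)$, so $(1,-1)$ is a relation. □

### 2.2 Clique and circuit inequalities

**Proposition 2** *Inequalities (1) and (2) are valid and induce facets.*

**Proof.** Let $\chi_e$ denote the unit vector of edge $e$.

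Every arrangement of a clique has cost $\sum_{t=1}^{h-1}t(h-t)=\binom{h+1}3$, and so is tight. For distinct vertices $u,v,w$, take four arrangements that differ only in their first three positions, as shown by the superscripts. Then
$$d^{uvw}-d^{vuw}-d^{wuv}+d^{wvu}=2(\chi_{uw}-\chi_{vw}).$$
A relation thus takes equal values on adjacent edges, and is constant.

A circuit crosses each of the $h-1$ gaps between consecutive positions at least twice, which gives (2). For any edge $e$, laying out the path $H-e$ in order gives the tight vector $\mathbf 1+(h-2)\chi_e$. A relation therefore satisfies $(h-2)\alpha_e=-\alpha^T\mathbf 1$ for every $e$, and is constant. □

### 2.3 Bipartite and double star inequalities

Let $H$ be complete bipartite with $2\le p\le q$. For $i\in S$, define the *row sum* $R_i:=\sum_{k\in T}d_{ik}$. Subtracting the distances within $S$ from (5) gives
$$R_i=x_i^2+c-\sum_{j\in S}|x_i-x_j|.\tag{6}$$

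Inequalities (3) and (4) involve only row sums. An exchange due to CLS shows that the same holds for their relations. Call $i\in S$ *exposed* in an arrangement if it is the first or last vertex of $S$ and lies immediately between two vertices of $T$.

**Lemma 2** *Suppose that $a^Td$ is a linear combination of the row sums, and that each $i\in S$ is exposed in some tight arrangement. Then every relation has the form $\alpha^Td=\sum_{i\in S}\lambda_iR_i$.*

**Proof.** Fix distinct $k,\ell\in T$ and let $\gamma_j:=\alpha_{jk}-\alpha_{j\ell}$. Permuting $T$ preserves tightness, so we may place $k$ and $\ell$ on the two sides of an exposed vertex $i$. Exchanging them changes $\alpha^Td$ by $\pm2\sum_{j\ne i}\gamma_j$, which must vanish. Hence each of the $p\ge2$ numbers $\gamma_i$ equals their sum, and they are all zero. □

**Proposition 3** *For $p\ge2$, inequality (3) is valid. It induces a facet if and only if $p\ge3$ or $q$ is even.*

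**Proof.** Given an arrangement, number the vertices of $S$ as $1,\dots,p$ from left to right, and put $b_i:=2i-p-1$. Then $\sum_{i<j}(x_j-x_i)=\sum_ib_ix_i$ and $\sum_ib_i^2=p(p^2-1)/3$. Summing (6) and completing the square yields
$$\sum_{i=1}^pR_i=pc+\sum_{i=1}^p(x_i^2-2b_ix_i)=\frac{p(3q^2+6pq-p^2+1)}{12}+\sum_{i=1}^p(x_i-b_i)^2.\tag{7}$$
Since $b_i$ is an integer, each square is at least $\varepsilon^2$. This is (3), and equality holds exactly when $|x_i-b_i|=\varepsilon$ for all $i$.

Now take $x_i:=b_i-\varepsilon$. From $q\ge p$ we get $(h-1)/2\ge p-\varepsilon$, so these positions belong to $I$, as does $x_p+1=p-\varepsilon$. We obtain a tight arrangement in which the last vertex of $S$ is exposed. Permuting $S$ preserves tightness, so by Lemma 2 every relation has the form $\sum_i\lambda_iR_i$. In this arrangement, (6) gives
$$R_1-R_2=x_1^2-x_2^2-2(p-2)=2(p-2)+4\varepsilon.\tag{8}$$

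If this number is nonzero, placing any two vertices $i,j\in S$ at $x_1,x_2$ and exchanging them gives $\lambda_i=\lambda_j$. Every relation is then constant, and we have a facet.

Otherwise $p=2$ and $\varepsilon=0$, that is, $q$ is odd. By (7), every tight arrangement places $S$ at $-1$ and $1$. The two row sums are then always equal by (8), and their difference is a nonzero relation. □

**Proposition 4** *Inequality (4) is valid and induces a facet.*

**Proof.** Here $h=q+2\ge5$ is odd, so the positions are integers and include $-2,\dots,2$. After a reflection we may assume $x_i<x_j$. By (6),
$$2R_i+R_j=3(c-1)+(2x_i+1)(x_i+1)+(x_j-1)(x_j-2).\tag{9}$$
Both products are nonnegative at integers, and $3(c-1)=3(q^2+4q-1)/4$. This proves validity.

The placements $(x_i,x_j)=(-1,1)$ and $(-1,2)$ are tight. The first exposes both $i$ and $j$, so by Lemma 2 every relation has the form $\lambda_iR_i+\lambda_jR_j$. The two placements give $(R_i,R_j)=(c-1,c-1)$ and $(c-2,c+1)$. These vectors are linearly independent because $c\geq 6$, so $\lambda_i=\lambda_j=0$. □

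Propositions 1–4 prove Theorem 1.

**Example 1** The only optimal pattern for $K_{3,4}$ is $TSTSTST$. Its row sums $10,8,10$ are not all equal, and (3) induces a facet. The only optimal pattern for $K_{2,3}$ is $TSTST$. Its row sums are $5,5$, and (3) does not induce a facet.

## 3. On the Strength of Projected Star Inequalities

The computations of CLS rely mostly on star inequalities in which each edge is replaced by a path. Let $H$ be a tree in $G$ with $h\ge2$ vertices and root $i$, and let $P_{ij}$ be its path from $i$ to $j$. The associated *projected star* inequality is
$$\sum_{j\in V(H)\setminus\{i\}}\ \sum_{e\in P_{ij}}d_e\ge\lfloor h^2/4\rfloor.\tag{10}$$
Call the components of $H-i$ *branches*. Proposition 19 of CLS proves the sufficiency of the condition below by transforming a weighted tree, step by step, into a star. Formula (5) gives it directly, together with its converse.

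**Proposition 5** *Inequality (10) is valid for $D(G)$. It holds with equality at some point of $D(G)$ if and only if the branches can be divided into two groups, possibly empty, whose total numbers of vertices differ by at most one.*

**Proof.** By Lemma 1, it suffices to consider arrangements of $H$. The triangle inequality and (5) give
$$\sum_{j\ne i}\sum_{e\in P_{ij}}d_e\ \ge\ \sum_{j\neq i}|x_i-x_j|\ =\ x_i^2+c\ \ge\ \lfloor h^2/4\rfloor .$$
The first inequality is an equality exactly when every path $P_{ij}$ moves monotonically away from $i$. This forces each branch to lie on one side of $i$. The second is an equality exactly when the numbers of vertices on the two sides of $i$ differ by at most one. The condition is therefore necessary.

Conversely, put the two groups on opposite sides of $i$, and order each group outwards by nondecreasing depth. Then both equalities hold. □

## 4. Conclusions

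The right-hand sides of the star, bipartite and double star inequalities all follow from the elementary formula (5). Identities (7) and (9) also display the equality cases, so the calculation that proves validity supplies the arrangements needed for the facet proofs. For $p\ge2$, whether the bipartite inequality induces a facet is decided by the single number (8).

## References

Amaral, A.R.S., A.N. Letchford. 2013. A polyhedral approach to the single row facility layout problem. *Mathematical Programming* **141** 453–477.

Caprara, A., A.N. Letchford, J.-J. Salazar-González. 2011. Decorous lower bounds for minimum linear arrangement. *INFORMS Journal on Computing* **23** 26–40.

Curry, J., X. Dang, H. Sang. 2018. A rank-based Cramér-von-Mises-type test for two samples. arXiv:1802.06332.

Even, G., J. Naor, S. Rao, B. Schieber. 2000. Divide-and-conquer approximation algorithms via spreading metrics. *Journal of the ACM* **47** 585–616.

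Fabila-Monroy, R., C. Hidalgo-Toscano, C. Huemer, D. Lara, D. Mitsche. 2018. Optimal grid drawings of complete multipartite graphs and an integer variant of the algebraic connectivity. arXiv:1808.09024.

Juvan, M., B. Mohar. 1992. Optimal linear labelings and eigenvalues of graphs. *Discrete Applied Mathematics* **36** 153–168.

Liu, W., A. Vannelli. 1995. Generating lower bounds for the linear arrangement problem. *Discrete Applied Mathematics* **59** 137–151.
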